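# Solving Sparse Linear Equations over Directed Broadcast Networks: Size-Independent Rates and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed algorithm is given for a solvable linear equation $Ax=b$ in which each agent stores and broadcasts only the blocks of $x$ that occur in its own rows. Mou, Lin, Wang, Fullmer and Morse proved exponential convergence for this problem on time-varying graphs, assuming a unique solution and doubly stochastic weights. The new algorithm needs neither. It suffices that the agents have distinct labels, keep a few integer counters per block, and that those sharing a block be repeatedly jointly strongly connected. No out-degree or global parameter has to be known.

Let $\sigma$ be the least nonzero singular value of $A$ after normalization, $c$ a bound on the number of agents sharing a block, and $l$ the connectivity window. For every nondecreasing $\omega\ge0$ with $\int_0^\infty\omega(\tau)\tau^{-2}d\tau\le1$, the algorithm attains an exponential rate of order $\omega(\sigma)/(c^2l)$, independent of the network size. The order is $\omega(\sigma)/(cl)$ if the graph is fixed or if messages may be $2c$ times longer. Conversely, we prove that every size-independent rate of a linear algorithm obeys the same integral condition. For $\sigma\le1/12$, the rates $\omega(\sigma)/(cl)$ are therefore, up to an absolute constant, exactly those that linear algorithms can guarantee. Applications to least squares and network localization are given.

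*Keywords:* Distributed Algorithms; Sparse Linear Equations; Directed Networks; Lower Bounds.

## 1. Motivations

Suppose the rows of $Ax=b$ are divided among $m$ agents. The algorithm of Mou, Liu and Morse [1] solves the equation exponentially fast on every repeatedly jointly strongly connected sequence of directed graphs, and its agents need not know who hears them. Each agent, however, must store and send all of $x$. For sparse $A$, Mou, Lin, Wang, Fullmer and Morse [2] let each agent keep only the blocks that it uses. Their main result [2, Theorem 2] requires a unique solution, connectivity among the agents sharing each block, and doubly stochastic weights. It gives no rate, and the case of several solutions is left open there.

Later algorithms with reduced states cover fixed directed graphs with possibly several solutions [3], and special sparsity patterns [4]. Bianchi and Grammatico [5] treat time-varying directed graphs by push-sum. They use column stochastic weights and diminishing steps, and prove convergence without a rate. Liang, Song and Yuan [6] dispense with out-degrees in decentralized optimization. Their labelled agents know $m$ and send the full vector together with $m$ further numbers, and their averaging rate bound can be exponentially small in $m$. We know of no earlier result that gives exponential convergence with reduced states on all the graph sequences of [2] when out-degrees are unknown.

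The aim of this paper is to give such a result and to determine how fast the convergence can be. In the notation of the abstract:

- Theorems 1 and 2 remove uniqueness and double stochasticity by means of a new algorithm for labelled agents. Its time bounds do not involve $m$ or $n$, and grow like $\sigma^{-1}\log^2(1/\sigma)$ although $\sigma$ is unknown. The algorithm of [2] needs order $\sigma^{-2}$ steps from a worst initial state (Proposition 4).
- Theorem 3 identifies, up to an absolute constant and for small $\sigma$, the size-independent rates of linear algorithms. Order $\sigma/\log^2(1/\sigma)$ can be guaranteed for all such $\sigma$ at once, and order $\sigma/\log(1/\sigma)$ cannot.
- Some change to the update of [2] is necessary. Without information about out-neighbors, no memoryless rule works on all these graph sequences (Proposition 5).

Several ingredients are borrowed. Our averaging protocols adapt flooding, naming and synchronization techniques from distributed computing [7, 8, 9]. Chebyshev acceleration on networks and lower bounds on paths appear in [10], polynomial gossip without knowledge of the gap in [11], and restarts on a dyadic grid in [12]. The integral condition is that of Ivanov and Totik for fast decreasing polynomials [13]. What Theorem 3 adds is that this condition binds every linear distributed algorithm, including those that adapt to labels and to the local entries of $A$. Its proof uses graphs of large girth, in the spirit of Linial [14].

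Section 2 states the problem, Section 3 the algorithm, and Section 4 the results. Section 5 gives two applications and Section 6 concludes. The longer proofs are in Section 7.

*Notation:* $|\cdot|$ is the 2-norm, $M'$ the transpose and $M^*$ the conjugate transpose. We write $\mathrm{col}$ for a column stack and $\mathrm{diag}$ for a block diagonal matrix. All neighbor graphs have self-arcs. The composition of a sequence of graphs has an arc from $i$ to $j$ if one can walk from $i$ to $j$ using one arc of each graph in turn.

## 2. Problem Formulation

Split $x\in\mathbb R^n$ into $K$ blocks of sizes $n_k$. Agent $i\in\{1,\dots,m\}$ knows its label, $A_i=[A_{i1}\ \cdots\ A_{iK}]$ and $b_i$. Let
$$\mathcal R_i=\{k:A_{ik}\ne0\},\qquad \mathcal C_k=\{i:A_{ik}\neq0\},$$
and assume that these sets are nonempty. The members of $\mathcal C_k$ are the *holders* of block $k$. Let $c_k$ be their number, and let $c\ge2$ be an integer bounding all $c_k$.

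Let $R_i$ select the blocks in $\mathcal R_i$, which have total size $m_i$, and write $A_i=\bar A_iR_i$ and $R=\mathrm{col}\{R_i\}$. Let $\Pi_i$ and $P_i$ be the orthogonal projections onto $\{z:\bar A_iz=b_i\}$ and $\ker\bar A_i$, and put $P=\mathrm{diag}\{P_i\}$. The orthogonal projection $Q$ onto $\mathrm{Im}\,R$ replaces each copy of a block by the average over its holders.

The *gap* $\sigma\in(0,1]$ is the least nonzero singular value of $(I-P)Q$. Equivalently, it is the least nonzero singular value of $A$ after each agent's rows are orthonormalized and block column $k$ is divided by $\sqrt{c_k}$.

Step $t$ leads from time $t$ to time $t+1$. In it, each agent broadcasts one message and receives those of its neighbors $\mathcal N_i(t)$ in a directed graph $\mathbb N(t)$. It does not learn who received its own message. Let $\mathbb N_k(t)$ be the subgraph induced by $\mathcal C_k$. As in [2], the sequence is *locally repeatedly jointly strongly connected* with window $l$ if, for every $k$ and $q\ge0$, the composition of $\mathbb N_k(ql+1),\dots,\mathbb N_k(ql+l)$ is strongly connected.

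An *epoch* is an interval of steps over which the composition of the $\mathbb N_k(t)$ is complete for every $k$. The sequence has *flooding time* $D$ if every interval $\{qD+1,\dots,qD+D\}$ is an epoch. Each strongly connected factor enlarges the set reached from a vertex until that set is all of $\mathcal C_k$. Hence window $l$ gives flooding time $(c-1)l$.

**Problem 1:** Suppose $Ax=b$ has a solution, and agent $i$ starts from any $x_i(1)\in\mathbb R^{m_i}$ with $\bar A_ix_i(1)=b_i$. Let $x^*$ be the solution that minimizes $\sum_i|R_ix-x_i(1)|^2$, and put $y_i=R_ix^*$ and $y=Rx^*$. Find a local rule that maintains $\bar A_ix_i(t)=b_i$ and drives $e(t)=\mathrm{col}\{x_i(t)-y_i\}$ to zero exponentially fast.

The algorithm of [2] replaces each block by a weighted average over neighboring holders and then applies $\Pi_i$. Its error obeys
$$e(t+1)=PS(t)e(t),\tag{1}$$
where $S(t)$ acts on the copies of each block by a stochastic matrix.

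## 3. The Algorithm

Each agent passes through *rounds* $s_i=1,2,\dots$ at its own pace, finishing at most one per step. Throughout a round it *offers* a fixed vector $z_i\in\mathbb R^{m_i}$. On finishing the round it obtains a vector $v_i$ from one of the protocols below. Round $s$ is *exact* if the vectors of the agents' $s$th rounds satisfy $\mathrm{col}\{v_i\}=Q\,\mathrm{col}\{z_i\}$. Early rounds may be inexact, and the agents never find out which.

**The iteration.** A *profile* is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ with
$$\int_0^\infty\omega(\tau)\,\tau^{-2}\,d\tau\le1.\tag{2}$$
All agents use the same profile. A choice that needs no prior knowledge is
$$\omega_0(\tau)=\frac{\tau}{2(1-\ln\tau)^2}\quad(\tau\le1),\qquad\omega_0(\tau)=\frac12\quad(\tau>1).$$
If a bound $\sigma\ge\bar\sigma$ is known, one may take $\omega(\tau)=\bar\sigma$ for $\tau\ge\bar\sigma$ and $\omega(\tau)=0$ otherwise.

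A *cycle of order* $j\ge1$ starts from a vector $z_i^0$ and lasts $2^j-1$ rounds. For $q=0,\dots,2^j-2$, the agent offers $z_i^q$, obtains $v_i$, and sets
$$z_i^{q+1}=\frac{2q+2}{q+2}\,\Pi_i(v_i)-\frac{q}{q+2}\,z_i^{q-1}.\tag{3}$$
The last term is absent for $q=0$.

*Stage* $g\ge0$ consists of rounds $2^g,\dots,2^{g+1}-1$. It starts afresh from $x_i(1)$. For $j=1,2,\dots$ it runs $\lfloor2^{g-3}\omega(2^{2-j})\rfloor$ cycles of order $j$, each starting where the previous one ended. The remaining rounds are filled with cycles of order 1. The cycles fit in the stage because
$$\sum_{j\ge1}2^{j-3}\omega(2^{2-j})\le\sum_{j\ge1}\int_{2^{2-j}}^{2^{3-j}}\omega(\tau)\tau^{-2}d\tau\le1.$$

The state $x_i(t)$ is the result of the last stage that agent $i$ has completed, or $x_i(1)$ if there is none. The coefficients in (3) sum to one, so $\bar A_ix_i(t)=b_i$ at all times.

The protocols are run separately for each block. We describe them for agent $i$ and a block $k\in\mathcal R_i$. Here a neighbor means a member of $\mathcal N_i(t)\cap\mathcal C_k$, and $z_{ik},v_{ik}$ are the $k$th blocks of $z_i,v_i$, with $v_{ik}=0$ initially. Tuples are compared lexicographically, and ties go to the smallest sender label.

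**Roll call.** This numbers the holders. The agent keeps and broadcasts a *rank* $\rho$, a *parent*, and a *ballot* $(\lambda,r,\nu,\mu)$. In the ballot, $\lambda$ is a leader, $r$ is a count, and $\nu,\mu$ are pairs of labels naming the latest appointee and the next nominee, each with its sponsor. The pair $(0,0)$ is called empty. Initially $\rho=1$, there is no parent, and the ballot is $(i,1,(i,0),(0,0))$. In each step the agent does the following.

- **R1.** Adopt the largest ballot of a neighbor. If $\lambda$ changes, set $\rho=0$ and drop the parent.
- **R2.** If $\nu=(i,j)$ for some $j$, set $\rho=r$ and take $j$ as parent ($j=0$ means none).
- **R3.** If $\rho>0$, $\mu$ is empty, and a neighbor $j$ has sent rank $0$ with the same $(\lambda,r,\nu)$, set $\mu=(j,i)$.
- **R4.** If $\rho=r$ and $\mu$ is not empty, replace the ballot by $(\lambda,r+1,\mu,(0,0))$.

**Tree protocol** (fixed graphs). The agent broadcasts pairs $(a,u)$ and $(h,v_{ik})$, initially zero. Its *children* are the neighbors whose messages name it as parent. After R1–R4 it does the following.

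- **F1.** Let $a$ be the minimum of $s_i$ and the children's values of $a$. Let $u$ be $z_{ik}$ plus the sum of the children's values of $u$.
- **F2.** Adopt the pair $(h,v_{ik})$ of a neighbor with the largest $h$.
- **F3.** If $\rho=1$ and $a>h$, set $(h,v_{ik})=(a,u/r)$.

It then finishes its round if $h\ge s_i$ for all its blocks.

**Token protocol.** The agent broadcasts a *record* $(h,p,u)$, initially $(1,0,0)$. After R1–R4 it does the following.

- **T1.** Adopt the record of a neighbor with the largest $(h,p)$.
- **T2.** If $\rho=p+1$ and $h\in\{2s_i-1,2s_i\}$, increase $p$ by one. In that case also add $z_{ik}$ to $u$ if $h$ is odd, and set $v_{ik}=u/r$ if $h$ is even.
- **T3.** If $p\ge r$, increase $h$ by one and set $p=0$. If $h$ has thereby become odd, set $u=0$.

It then finishes its round if $h>2s_i$ for all its blocks.

**Table protocol.** No roll call is used. The agent keeps and broadcasts the newest entry it knows for each holder that it has heard of, itself included. An entry contains the holder's label, its round number, and its offers for block $k$ in that round and the one before. The agent finishes round $s$ when all entries for all its blocks show a round of at least $s$. It takes $v_{ik}$ to be the mean of the round-$s$ offers, counting missing ones as zero, and updates its own entries.

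The costs for agent $i$ are as follows. Each integer stored at time $t$ is at most $\max\{m,K,t\}$.

| Protocol | Reals per message | Reals stored, besides the data | Integers per block |
|---|---|---|---|
| Tree | $2m_i$ | $O(m_i)$ | $O(1)$ |
| Token | $m_i$, as in [2] | $O(m_i)$ | $O(1)$ |
| Table | at most $2c\,m_i$ | $O(c\,m_i)$ | $O(c)$ |

## 4. Main Result

In Sections 4.1 and 4.2 we assume that $Ax=b$ has a solution, that $\omega$ is a profile with $\omega(\sigma)>0$, and that $0<\varepsilon\le1$.

### 4.1. Time-invariant Neighbor Graphs

The first theorem drops the assumptions of uniqueness and bidirectional links made in [2, Theorem 1].

**Theorem 1.** *Suppose $\mathbb N$ is fixed and every $\mathbb N_k$ is strongly connected. With the tree protocol, $|e(t)|\le\varepsilon|e(1)|$ whenever*
$$t\ge30c^3+\frac{64c}{\omega(\sigma)}\log_2\frac3\varepsilon.$$

This theorem and the next rest on two propositions, proved in Section 7.

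**Proposition 1.** *Let $(s_0,\Delta)=(3c^2,2c)$ for the tree protocol under the assumptions of Theorem 1. For a sequence with flooding time $D$, let $(s_0,\Delta)=(4cD,3cD)$ for the token protocol and $(s_0,\Delta)=(2D,D)$ for the table protocol. Whatever the offers, all rounds $s>s_0$ are exact, and for each $M\ge0$ all agents have finished $M$ rounds by time $s_0+\Delta M$.*

*If there are merely infinitely many disjoint epochs, the token protocol finishes every round, and all but finitely many rounds are exact.*

**Proposition 2.** *Suppose every agent eventually finishes every round, and all rounds $s>s_0\geq 1$ are exact. Then $|e(t)|\le\varepsilon|e(1)|$ if by time $t$ all agents have finished $M$ rounds, where*
$$M+1\ge4s_0+32\log_2(3/\varepsilon)/\omega(\sigma).$$

Taking $M=\lfloor(t-s_0)/\Delta\rfloor$ shows that
$$|e(t)|\le\varepsilon|e(1)|\quad\text{for}\quad t\ge5\Delta s_0+\frac{32\Delta}{\omega(\sigma)}\log_2\frac3\varepsilon.\tag{4}$$
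Theorem 1 is (4) for the tree protocol.

### 4.2. Time-varying Neighbor Graphs

**Theorem 2.** *Suppose the neighbor graphs have flooding time $D$. In particular, they may be any locally repeatedly jointly strongly connected sequence with window $l$, with $D=(c-1)l$.*

*(i) With the token protocol, $|e(t)|\le\varepsilon|e(1)|$ whenever*
$$t\ge60c^2D^2+\frac{96cD}{\omega(\sigma)}\log_2\frac3\varepsilon.$$

*(ii) With the table protocol, the same holds whenever*
$$t\ge10D^2+\frac{32D}{\omega(\sigma)}\log_2\frac3\varepsilon.$$

*Without any bound on the flooding time, the token protocol still gives $e(t)\to0$ if, for each $k$, the arcs that occur infinitely often in $\mathbb N_k(t)$ form a strongly connected graph.*

Parts (i) and (ii) are instances of (4). The last hypothesis yields infinitely many disjoint epochs, so Propositions 1 and 2 apply to it as well.

The remaining hypothesis of [2], local connectivity, can be relaxed to the connectivity assumed in [1]. The rate then depends on the size.

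**Corollary 1.** *Suppose only that the composition of $\mathbb N(ql+1),\dots,\mathbb N(ql+l)$ is strongly connected for every $q\ge0$. Then Problem 1 can be solved with $O(m_i)$ stored reals, and with messages of one real number and $O(1)$ integers.*

*Proof.* Run the token protocol on one fictitious scalar block held by all agents. Spend $2n$ of its rounds on each round of (3), two per coordinate of $x$. In the first, holders offer their value of the coordinate, and in the second they offer 1. All other agents offer 0 and discard the results. Each holder takes the quotient of its two results, or 0 if the denominator vanishes. In exact rounds this is the average over the holders. For $m\geq2$, Proposition 1 thus gives (4) with $(s_0,\Delta)=(4m^2l,6nm^2l)$. ∎

### 4.3. Lower Bounds

Fix $c\ge2$ and $l\ge1$. Let $\mathcal F(\sigma)$ be the class of instances of Problem 1, of any size, that have all $c_k\le c$, gap at least $\sigma$, and window $l$. An algorithm *guarantees the rate $\theta\ge0$ at $\sigma$* if there are $C$ and $t_*$ such that
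$$|e(t)|\le C\exp(-\theta t)\,|e(1)|$$
for all $t\ge t_*$ and all instances in $\mathcal F(\sigma)$. By (4), our algorithm guarantees the rate $\omega(\sigma)\ln2/(32\Delta)$ at every $\sigma$ with $\omega(\sigma)>0$. For the tree protocol, this refers to fixed graphs only.

We compare it with all deterministic algorithms whose updates are measurable. They may use unlimited memory and messages. Besides its own data, each agent may know $m$, $n$, $c$, $l$ and its current in- and out-neighbors. Such an algorithm is *linear* if, for $b=0$ and any fixed $A$ and graph sequence, the states at time $t$ are a linear function of the initial states. The dependence on $A$ and on the labels is unrestricted. The algorithms of [1], [2] and Section 3 are linear.

**Theorem 3.** *(a) If an algorithm guarantees the rate $\theta$ at some $\sigma\le1/4$, then $\theta\le9\sigma/(cl)$.*

*(b) If a linear algorithm guarantees the rate $\theta(\sigma)$ at every $\sigma\le1/6$, with $\theta$ nondecreasing, then*
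$$\int_0^{1/6}\frac{\theta(\sigma)}{\sigma^2}\,d\sigma\le\frac{132}{cl}.$$

*Both parts hold even if the guarantee is required only for equations with a unique solution, and only for a fixed bidirectional graph that is present when $l$ divides $t$, with self-arcs alone at other times.*

Since $\theta$ is nondecreasing, $12\,\theta(1/12)\le2\int_{1/12}^{1/6}\theta(\sigma)\sigma^{-2}d\sigma$. Part (b) therefore shows that
$$\omega(\tau)=\frac{cl}{264}\,\theta\big(\min\{\tau,1/12\}\big)$$
is a profile. With this profile, Theorem 2(ii) matches the given linear algorithm at all $\sigma\le1/12$ at once, up to an absolute constant. Theorem 1 does the same for fixed graphs, where $l=1$.

When $\sigma\le1/4$ is known, part (a) shows that these two results are optimal up to a constant among all deterministic algorithms. Theorem 2(i) loses a further factor of order $c$.

The key to part (b) is the following reduction.

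**Proposition 3.** *Fix a linear algorithm, a time $t$ and $0<\sigma_1<1/6$. Suppose that for each $\sigma\in[\sigma_1,1/6]$ there is a finite $\eta(\sigma)$ such that $|e(t)|\le\eta(\sigma)|e(1)|$ on those instances of $\mathcal F(\sigma)$ described at the end of Theorem 3. Then there is a complex polynomial $f$ of degree at most $L=\lfloor7t/(cl)\rfloor+1$ such that $f(0)=1$ and $|f(\sigma^2)|\le\eta(\sigma)$ for all $\sigma\in[\sigma_1,1/6]$.*

Two further propositions explain why we did not keep the update (1).

**Proposition 4.** *Every solvable equation with $\sigma\le1/3$ has an initial state from which (1), with any doubly stochastic $S(t)$, satisfies $|e(t)|>|e(1)|/2$ for all $t\le1/(9\sigma^2)$.*

Call a rule *memoryless* if it computes a solution $x_i(t+1)$ of the private equation as a fixed function of $i$, $A_i$, $b_i$ and the triples $(j,\mathcal R_j,x_j(t))$, $j\in\mathcal N_i(t)$. The function may be nonlinear or discontinuous.

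**Proposition 5.** *No memoryless rule has the following property, even for $m=n=3$. For each $A$ of full column rank and each locally repeatedly jointly strongly connected sequence, there are $C$ and $\gamma<1$ such that $|e(t)|\le C\gamma^{t-1}|e(1)|$ for all $t$, all $b\in\mathrm{Im}\,A$ and all initial states.*

## 5. Applications

### 5.1. Least Square Solution

Suppose $Ax=b$ may be inconsistent. The treatment in [2] assumes that $A'A$ is nonsingular and adds $(m-1)n$ unknowns. We need neither. Put
$$w_i=|\bar A_i|^2,\qquad\Lambda=\sum_iw_iR_i'R_i,$$
so that $A'A\preceq\Lambda$. Let $x^*$ be the least square solution that minimizes $x'\Lambda x$, and let $\hat\sigma$ be the least nonzero singular value of $A\Lambda^{-1/2}$.

Start every stage from zero. For block $k$, agent $i$ now offers the pair $\big(A_{ik}'(\bar A_iz_i-b_i),\,w_i\big)$. It divides the first returned average by the second, taking 0 if the second vanishes, and stacks the quotients into $f_i$. In (3) it uses $z_i-f_i$ in place of $\Pi_i(v_i)$.

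In a stage of exact rounds, $z_i=R_i\xi$ for a common $\xi$, and the map being applied is
$$\xi\mapsto\xi-\Lambda^{-1}A'(A\xi-b).$$
This map fixes $x^*$. In the coordinates $\Lambda^{1/2}\xi$, its linear part is symmetric and has eigenvalues in $[0,1-\hat\sigma^2]$ on $\mathrm{Im}\,\Lambda^{-1/2}A'$. That subspace contains the initial error.

The proof of Proposition 2 uses nothing else about the map. Theorems 1 and 2 therefore hold with $x_i(1)=0$, with $\hat\sigma$ in place of $\sigma$, and with the norm $(\sum_iw_i|e_i|^2)^{1/2}$.

### 5.2. Network Localization

In barycentric localization [2, 15], each free agent knows one linear equation expressing its position through those of nearby agents and anchors. Suppose the resulting system has a unique solution. Suppose also that each position $p_k$ is used by at most $\delta\ge1$ other free agents, each linked to agent $k$.

The application in [2] requires fixed bidirectional links. Here the two directions of a link may fail separately and without notice, provided each works once in every window of $l$ steps. Relaying through agent $k$ gives $D=2l$, and $c=\delta+1$. With the profile $\omega_0$, Theorem 2(i) gives relative accuracy $\varepsilon$ after
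$$O\big(\delta^2l^2+\delta l\,\sigma^{-1}(1-\ln\sigma)^2\ln(3/\varepsilon)\big)$$
steps.

## 6. Conclusion

Labelled agents with reduced states can solve any solvable sparse equation exponentially fast under the connectivity assumed in [2], without out-degrees or doubly stochastic weights. For small gaps, the integral condition (2) describes the size-independent rates of linear algorithms up to an absolute constant. Two questions remain open here. One is whether the factor $c$ between parts (i) and (ii) of Theorem 2 can be removed with short messages. The other is whether nonlinear algorithms can escape Theorem 3(b).

## 7. Appendix

We begin with three lemmas.

**Lemma 1.** *Let $\mathcal Z=\mathrm{Im}\,P\cap\mathrm{Im}\,Q$ and $\mathcal W=\mathrm{Im}\,P\cap\mathcal Z^\perp$. Then $e(1)\in\mathcal W$, and $PQ$ restricts to a symmetric map of $\mathcal W$ with eigenvalues in $[0,1-\sigma^2]$.*

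**Proof of Lemma 1:** The stacks $Rx$ with $Ax=b$ form the affine space $y+\mathcal Z$, and $y$ is its nearest point to $\mathrm{col}\{x_i(1)\}$. Hence $e(1)\in\mathcal W$.

Let $Z$ be the orthogonal projection onto $\mathcal Z$, and put $B=PQ-Z$. Then $B'B=QPQ-Z$ and $BB'=PQP-Z$. The first matrix vanishes on $\mathcal Z$ and on $\ker Q$. For a unit vector $w\in\mathrm{Im}\,Q\cap\mathcal Z^\perp$,
$$w'B'Bw=1-|(I-P)w|^2\le1-\sigma^2.$$
So $0\preceq BB'\preceq(1-\sigma^2)I$. Finally, $\mathcal W$ is invariant under $PQ$, which agrees with $BB'$ there. ∎

**Lemma 2.** *In the roll call, $r\le c_k$ always. After $3c$ epochs the following hold, and the roll call variables no longer change. Every holder has $r=c_k$, and the ranks are $1,\dots,c_k$. Every holder of rank above 1 has a parent of smaller rank, which has received a message directly from it.*

**Proof of Lemma 2:** An agent's ballot never decreases. Fix $\lambda$. We show the following by induction on the operations performed.

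1. All ballots beginning with $(\lambda,r)$ have the same $\nu$. Call its first entry $j_r$, so that $j_1=\lambda$.
2. The $j_r$ are distinct, and for $r>1$ the sponsor of $j_r$ is one of $j_1,\dots,j_{r-1}$.
3. After R2, an agent whose ballot begins with $(\lambda,r)$ has rank $p$ if it is $j_p$ with $p\le r$, and rank 0 otherwise.

By 3, only $j_r$ can create the prefix $(\lambda,r+1)$. It does so at most once, since its ballot is larger afterwards. This gives 1. Also by 3, a nominee attached to $(\lambda,r)$ lies outside $\{j_1,\dots,j_r\}$ and its sponsor lies inside. This gives 2.

For 3, the case $p=r$ is R2. If $p<r$, then $j_p$ created the prefix $(\lambda,p+1)$ while it had rank $p$, and it has kept the leader $\lambda$ since. No other agent obtains a positive rank under $\lambda$. This completes the induction, and 2 gives $r\le c_k$.

Now let $\lambda$ be the largest label in $\mathcal C_k$, and let $r<c_k$ be the largest count created under it. Suppose that $r+1$ is not created in the next three epochs. After the first, all holders have the prefix $(\lambda,r)$. During the second, some arc leads from an unranked holder to a ranked one, so a nominee appears. During the third, a nominee reaches $j_r$ and R4 applies, a contradiction.

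Thus $(\lambda,c_k)$ is created within $3(c_k-1)$ epochs and reaches all holders in one more. No unranked holder then remains, so nothing changes again. The claim about parents follows from R3 and 2. ∎

**Lemma 3.** *Let $f$ be a polynomial of degree at most $L$ with $f(0)=1$. Let $0<\sigma_1<\sigma_2$, and suppose $|f(\sigma^2)|\le C\exp(-\psi(\sigma))$ on $[\sigma_1,\sigma_2]$, where $\psi\ge0$ is measurable. Then*
$$\int_{\sigma_1}^{\sigma_2}\frac{\psi(\sigma)}{\sigma^2}\,d\sigma\le\frac{\pi}{2\sigma_1}\Big(L\ln\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}+\ln C\Big).$$

**Proof of Lemma 3:** This is a classical harmonic measure estimate. Put
$$X(z)=\frac{\sigma_1^2+\sigma_2^2}{2}-\frac{\sigma_2^2-\sigma_1^2}{4}\Big(z+\frac1z\Big),\qquad z_0=\frac{\sigma_2-\sigma_1}{\sigma_2+\sigma_1}.$$
Then $X(z_0)=0$, and $X$ maps the unit circle onto $[\sigma_1^2,\sigma_2^2]$. The function $F(z)=z^Lf(X(z))$ is a polynomial, so $\ln|F(z_0)|=L\ln z_0$ is at most the Poisson average of $\ln|F|$ over the circle.

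The Poisson kernel at $z_0$ equals $\sigma_1\sigma_2/X(z)$ on the circle. Substituting $X=\sigma^2$ turns the average into an integral of $\ln|f(\sigma^2)|$ against the probability density
$$\frac{2\sigma_1\sigma_2}{\pi\sigma\sqrt{(\sigma^2-\sigma_1^2)(\sigma_2^2-\sigma^2)}}\ge\frac{2\sigma_1}{\pi\sigma^2}.$$
Hence $L\ln z_0\le\ln C-\frac{2\sigma_1}{\pi}\int_{\sigma_1}^{\sigma_2}\psi(\sigma)\sigma^{-2}d\sigma$. ∎

**Proof of Proposition 1:** Let $t_0$ be the time at which the first $3c$ epochs have ended. Lemma 2 applies from then on.

*Token protocol.* Each agent's pair $(h,p)$ never decreases, and $h\ge2s_i-1$ always. At the end of a step, $p<c_k$. At time $t$, every record has $h\le t$.

Let $s>t_0$. Records with $h\ge2s-1$ arise only after the roll call has settled. For these, induction on the operations gives three facts.

- In a record $(2s-1,p,u)$, the vector $u$ is the sum of the round-$s$ offers of ranks $1,\dots,p$.
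- T3 applies only when $p=c_k$.
- In a record $(2s,p,u)$, the vector $u$ is the full sum, and ranks $1,\dots,p$ have stored $u/c_k$ during their round $s$.

A record with $h>2s$ can therefore exist only after all holders have stored the average. So round $s$ is exact.

Next suppose that all agents have $s_i\ge s$ when an epoch begins, at time $t_0$ or later. Let $(h,p)$ be the largest pair for block $k$, and suppose $h\le2s$. If the largest pair did not increase during the epoch, the holder of rank $p+1$ would adopt it. That holder has $2s-1\le2s_i-1\le h\le2s$, so it is in round $s$ and T2 applies, a contradiction.

There are at most $2c$ pairs with $h\in\{2s-1,2s\}$ and $p<c_k$. After $2c$ epochs the largest pair thus has $h>2s$. After one more, this holds at all holders of all blocks, and every agent has finished round $s$.

With flooding time $D$ we have $t_0=3cD+1\le4cD$ and $(2c+1)D\le3cD$, which gives the stated constants. The argument only counts epochs, so it also proves the last assertion of the proposition.

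*Tree protocol.* Any $c-1$ consecutive steps form an epoch, so $t_0=3c(c-1)+1$. From then on the parents form a tree directed towards the holder of rank 1, the root. Let $d_j\le c-1$ be the depth of holder $j$. By induction on the height of a subtree, at each step $t\ge t_0+c-1$ the root computes
$$a=\min_{j\in\mathcal C_k}s_j(t-d_j),\qquad u=\sum_{j\in\mathcal C_k}z_{jk}(t-d_j),\tag{5}$$
where the arguments denote times.

Each agent's $h$ never decreases, and $s_i\le h+1$ always. Hence F3 raises $h$ by exactly one, and the value $h=s$ is not created before step $s$.

Let $s>3c^2\ge t_0+c-1$. Then the value $h=s$ is created only by the root, and only once. Until that step no holder has finished round $s$. So $a=s$ in (5) forces every offer there to belong to round $s$, and $u/r$ is the correct average. A holder still in round $s$ cannot see $h>s$, because by (5) such a value requires it to have left round $s$. It therefore finishes with the correct average.

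If all agents have $s_i\ge s$ at a time $t\ge t_0$, then by (5) each root has $h\ge s$ at time $t+c$. After $c-1$ further steps every agent has finished round $s$.

*Table protocol.* After one epoch every table lists all holders. Round $s$ is not finished before step $s$, so rounds $s>2D$ are finished with complete tables. While agent $i$ is in such a round $s$, no agent sharing a block with it can finish round $s+1$. When agent $i$ finishes, each entry thus shows round $s$ or $s+1$, and contains the required offer.

If all agents have $s_i\ge s$ at the start of an epoch, then all have finished round $s$ by its end. ∎

**Proof of Proposition 2:** Consider a cycle of exact rounds, with stacked iterates $z^q$ and $z^0-y\in\mathcal W$. Since $y$ is fixed by $Q$ and by the $\Pi_i$, recursion (3) gives
$$z^q-y=\frac{U_q(PQ)}{q+1}\,(z^0-y).$$
Here $U_q$ is the Chebyshev polynomial defined by $U_0=1$, $U_1(X)=2X$ and $U_{q+1}=2XU_q-U_{q-1}$. It satisfies $U_q(\cos\varphi)=\sin((q+1)\varphi)/\sin\varphi$.

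If $\cos\varphi\in[0,1-\sigma^2]$, then $|\sin\varphi|\ge\sigma$. By Lemma 1, a cycle of order $j$ keeps the error in $\mathcal W$ and multiplies its norm by at most $\min\{1,2^{-j}/\sigma\}$.

Choose $J\ge1$ with $2^{1-J}\le\sigma<2^{2-J}$. Each cycle of order $J$ at least halves the error, and stage $g$ contains at least $N_g=\lfloor2^{g-3}\omega(\sigma)\rfloor$ of them. If $2^g>s_0$, the stacked result of stage $g$ is therefore within $2^{-N_g}|e(1)|$ of $y$. Earlier rounds are irrelevant, since each stage restarts.

Let $G$ be the largest integer with $2^{G+1}\le M+1$. All agents have completed stage $G$, and $2^G>(M+1)/4$. Hence $2^G>s_0$ and $2^{G-3}\omega(\sigma)>\log_2(3/\varepsilon)>1$. It follows that $2^{-N_G}<2\varepsilon/3$, and that $N_{g+1}\ge2N_g\ge N_g+1$ for $g\ge G$.

Each $x_i(t)$ is the result of some stage $g\ge G$, which may depend on $i$. Thus
$$|e(t)|^2\le\sum_{g\ge G}4^{-N_g}|e(1)|^2\le\frac43\Big(\frac{2\varepsilon}3\Big)^2|e(1)|^2\le\varepsilon^2|e(1)|^2.\qquad∎$$

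**Proof of Proposition 3:** We use two published facts. Connected cubic graphs of arbitrarily large girth exist [16]. Every cubic graph has a signing of its edges whose signed adjacency matrix has largest eigenvalue at most $2\sqrt2$ [17].

*The network.* Take a connected cubic graph $\Gamma$ of girth greater than $2L+2$. Put $d=\lfloor(c-2)/6\rfloor$ and $N=3d+1$. Replace each vertex by a *cluster* of $N$ agents, consisting of a center and three attached paths of $d$ agents. For each edge of $\Gamma$, join the far ends of one path from each of its two clusters, using every path once. If $d=0$, join the centers. Let this bidirectional graph be present when $l$ divides $t$.

Clusters more than $L$ apart in $\Gamma$ are more than $L(2d+1)$ hops apart. This exceeds $t/l$ because $2d+1\ge c/7$. The states of cluster $v$ at time $t$ therefore depend only on the data in the ball $U$ of radius $L$ about $v$, and on the labels within radius $L+1$. The edges meeting $U$ form a tree.

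*The equations.* Identify $\mathbb R^2$ with $\mathbb C$, and take one block $\xi_k\in\mathbb C$ for each edge $k$ of $\Gamma$. For each vertex $v$, choose $\alpha_v=(\alpha_{vk})_{k\ni v}\in\mathbb C^3$ with entries of modulus one. Give every agent of cluster $v$ the equation
$$(I-\alpha_v\alpha_v^*/3)\,x_i=0.$$
This equation depends only on the line spanned by $\alpha_v$. Each block has $2N\le c$ holders, and they induce a connected graph.

Let $H$ be the Hermitian matrix with $H_{vw}=\bar\alpha_{vk}\alpha_{wk}$ for each edge $k=vw$, and zeros elsewhere. Put $(B\xi)_v=\sum_{k\ni v}\bar\alpha_{vk}\xi_k$. Then
$$|R\xi|^2=2N|\xi|^2,\qquad|PR\xi|^2=\tfrac N3|B\xi|^2,\qquad BB^*=3I+H.$$
So if $\lambda_{\max}(H)<3$, the only solution is zero and the gap satisfies
$$\sigma^2=(3-\lambda_{\max}(H))/6.$$
The choice $\alpha\equiv1$ gives $\lambda_{\max}=3$, and a suitable signing gives $\lambda_{\max}\le2\sqrt2<3-1/6$. The set of all $\alpha$ is connected. By continuity, each $\sigma\in[\sigma_1,1/6]$ is the gap for some $\alpha$. We consider only such $\alpha$.

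*Symmetrization.* Label the agents and the blocks uniformly at random. Replace $\alpha_{vk}$ by $g_k\alpha_{vk}$, where the $g_k$ are independent and uniform on the unit circle. This leaves $H$ unchanged.

For a complex vector $\zeta$ indexed by the vertices, let $E\zeta$ be the initial state that gives each agent of cluster $v$ the vector $(g_k\alpha_{vk})_{k\ni v}\,\zeta_v/\sqrt{3N}$. The map $E$ is an isometry. Let $\Phi$ be the real-linear map from initial states to states at time $t$, and let $\Psi$ be the expectation of $E^*\Phi E$. Since $y=0$, we have $|\Psi|\le\eta(\sigma)$.

Multiplying all $g_k$ by one unit scalar changes neither their distribution nor the equations. Hence $\Psi$ commutes with unit scalars, and so is complex-linear.

Fix $v$. For $w\in U$, let $h_w$ be the product of the entries of $H$ along the path from $v$ to $w$, with $h_v=1$. For an edge $k$ meeting $U$, the number $\gamma_k=\alpha_{wk}\bar h_w$ is the same for each endpoint $w\in U$ of $k$. Put $\tilde g_k=g_k\gamma_k$. These phases are again independent and uniform.

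The equation of cluster $w\in U$ is now that of the vector $(\tilde g_k)_{k\ni w}$. Its initial state is this vector times $h_w\zeta_w/\sqrt{3N}$. Row $v$ of $E^*$ involves only the $\tilde g_k$ with $k\ni v$.

Apart from the inputs $h_w\zeta_w$, cluster $v$ thus sees a tree with random labels and random phases. The distribution of this tree depends on neither $\alpha$ nor $v$, and it is invariant under the automorphisms that fix the root. Consequently
$$(\Psi\zeta)_v=\sum_{w\in U}\phi_{\mathrm{dist}(v,w)}\,h_w\zeta_w,$$
with coefficients $\phi_0,\dots,\phi_L$ that do not depend on $\alpha$ or $v$.

Let $H_j$ be the matrix with entry $h_w$ in position $(v,w)$ when $\mathrm{dist}(v,w)=j$, and zeros elsewhere. By the girth assumption,
$$H_0=I,\quad H_1=H,\quad H_2=H^2-3I,\quad H_{j+1}=HH_j-2H_{j-1}\quad(2\le j<L).$$
Therefore $\Psi=\sum_j\phi_jH_j=p(H)$ for a single polynomial $p$ of degree at most $L$. Since $3-6\sigma^2$ is an eigenvalue of $H$, we obtain $|p(3-6\sigma^2)|\le\eta(\sigma)$.

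*Normalization.* Take $\zeta_w=\bar h_w$ on $U$ and $\zeta_w=0$ elsewhere. Then $(H\zeta)_w=3\zeta_w$ at distance less than $L$ from $v$, so $(\Psi\zeta)_v=p(3)$.

Put $\xi_k=\tilde g_k/\sqrt{3N}$ on the edges meeting $U$, and $\xi_k=0$ on the others. Consider the instance with the same matrix, with $b=A\xi$, and with initial state $R\xi$. It has $e(1)=0$, so its state at time $t$ is again $R\xi$.

On $U$ this instance has $b_i=0$ and initial state $E\zeta$. Cluster $v$ therefore behaves exactly as it does under $\Phi E\zeta$, and $(\Psi\zeta)_v=\zeta_v=1$. Thus $p(3)=1$, and $f(X)=p(3-6X)$ is the required polynomial. ∎

**Proof of Theorem 3:** (a) Fix $t\ge t_*$. Put $d=\lfloor c/2\rfloor\ge c/3$, $\gamma=1-2\sigma$ and $K=\lfloor t/(ld)\rfloor+2$. Consider the scalar equations
$$\xi_1=\beta,\qquad\xi_{k+1}-\gamma\xi_k=0\quad(1\le k<K),$$
where $\beta=\pm1$. Give each equation, in order, to $d$ consecutive agents on a path that is present when $l$ divides the time. The first $d$ agents start at $\beta$ and all others at zero.

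Each unknown has at most $2d\le c$ holders, and
$$|(I-P)R\xi|^2\ge\tfrac d2(1-\gamma)^2|\xi|^2\ge\sigma^2|R\xi|^2.$$
So both instances lie in $\mathcal F(\sigma)$. Their solutions are $\xi_k=\beta\gamma^{k-1}$, and $|e(1)|^2\le|y|^2\le c/(2\sigma)$.

The last agent is $(K-1)d>t/l$ hops from every agent that knows $\beta$. Its state at time $t$ is therefore the same for both signs. For one of them, using $\gamma\ge2^{-4\sigma}$,
$$|e(t)|\ge\gamma^{K-2}\ge2^{-12\sigma t/(cl)}.$$
Letting $t\to\infty$ gives $\theta\le12\ln2\cdot\sigma/(cl)<9\sigma/(cl)$.

(b) Fix $0<\sigma_1<\sigma_2=1/6$ and a finite partition of $[\sigma_1,\sigma_2]$. Let $\tilde\theta$ be the step function that equals, on each cell, the value of $\theta$ at the left endpoint. The classes $\mathcal F(\sigma)$ are nested, and there are finitely many cells. Hence for a single $C$ and all large $t$, Proposition 3 applies with $\eta(\sigma)=C\exp(-t\tilde\theta(\sigma))$.

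Apply Lemma 3 with $\psi=t\tilde\theta$, divide by $t$, and let $t\to\infty$. This gives
$$\int_{\sigma_1}^{\sigma_2}\frac{\tilde\theta(\sigma)}{\sigma^2}\,d\sigma\le\frac7{cl}\cdot\frac\pi{2\sigma_1}\ln\frac{\sigma_2+\sigma_1}{\sigma_2-\sigma_1}.$$
Refining the partition replaces $\tilde\theta$ by the monotone function $\theta$. As $\sigma_1\to0$, the right side tends to $42\pi/(cl)<132/(cl)$. ∎

**Proof of Proposition 4:** Take a unit vector $w\in\mathrm{Im}\,Q\cap\mathcal Z^\perp$ with $|(I-P)w|=\sigma$. Choose the initial state so that $e(1)=Pw$, which lies in $\mathcal W$. Then $w'e(1)=\sqrt{1-\sigma^2}\,|e(1)|$.

Double stochasticity gives $w'S(t)=w'$ and $|S(t)|\le1$. Put $d(t)=(I-P)S(t)e(t)$. Then $|e(t+1)|^2+|d(t)|^2\le|e(t)|^2$, so $\sum_t|d(t)|^2\le|e(1)|^2$. Moreover
$$w'e(t+1)=w'e(t)-w'd(t),\qquad|w'd(t)|\le\sigma|d(t)|.$$
By the Cauchy–Schwarz inequality, $|e(t)|\ge(\sqrt{1-\sigma^2}-\sigma\sqrt t)\,|e(1)|$. For $\sigma\le1/3$ and $t\le1/(9\sigma^2)$, the factor is at least $(\sqrt8-1)/3>1/2$. ∎

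**Proof of Proposition 5:** Suppose such a rule exists. With indices modulo 3, give agent $i$ the equation $\xi_{i+1}-2\xi_i=0$, and write its state as $(a_i,2a_i)$. The only solution is zero.

We first find how agent $i$ behaves when it hears only one other agent $j$, whose state is constant. Form an auxiliary instance in which agent $i$ keeps its equation and agent $j$ has equations fixing both of its coordinates. The third agent has an equation fixing, at the same value, the coordinate that $j$ holds and $i$ does not. Link $j$ in both directions to the other two agents.

This instance has a unique solution and is locally strongly connected, and agent $i$ cannot distinguish it from the given situation. Let $a_i^*$ be $2a_{i-1}$ if $j=i-1$, and $a_{i+1}/2$ if $j=i+1$. Then $q$ such steps multiply $|a_i-a_i^*|$ by at most $C\gamma^q$. Here $C\ge1$ and $\gamma<1$ can be chosen in common for the six pairs $(i,j)$.

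An agent that hears no one else does not move. To see this, start an auxiliary instance at its solution and let the first graph have only self-arcs.

Choose $q$ with $C\gamma^q\le1/(6C)$. In *phase* $i$, use only the arc from $i-1$ to $i$ for $q$ steps, and then only the reverse arc for one step. Repeat phases 1, 2, 3 periodically. Since $\mathcal C_i=\{i-1,i\}$, this sequence is locally repeatedly jointly strongly connected.

Suppose phase $i$ begins with $|a_{i-1}|=M=\max_j|a_j|>0$, and mark the values at its end by a plus sign. Then $|a_i^+-2a_{i-1}|\le M/(2C)$, so $|a_i^+|\ge3M/2$. Also
$$|a_{i-1}^+-a_i^+/2|\le C\,|a_{i-1}-a_i^+/2|\le M/4,$$
so $|a_{i-1}^+|\le|a_i^+|$. The next phase thus begins in the same situation, with a maximum of at least $3M/2$. Starting from $(a_1,a_2,a_3)=(0,0,1)$, the states diverge, a contradiction. ∎
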